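# Sensitivity Analysis for Elliptic Systems of Variational Inequalities of the Second Kind under a Curvature Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider variational inequalities of the second kind for coercive elliptic systems with locally Lipschitz leading coefficients. The non-smooth term is the weighted integral of a gauge of the vector-valued unknown. If the gauge satisfies a curvature condition, then the solution map is Hadamard directionally differentiable at every locally bounded right-hand side and every bounded, positive, continuous weight. No assumption on the zero set of the solution is needed, and the derivative solves an explicit variational inequality. The curvature condition is sharp in two classes. For gauges on $\mathbb R^2$ that are $C^2$ away from the origin, differentiability at all bounded right-hand sides holds exactly when the Hessian vanishes nowhere. For the $\ell^s$-norm on $\mathbb R^m$, $m\ge2$, $1<s<\infty$, it holds exactly when $s\le2$.

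**Key words.** Variational Inequalities of the Second Kind, Elliptic Systems, Directional Differentiability, Sensitivity Analysis, Capacity

**AMS subject classifications.** 35B30, 35J88, 47J20, 49J40, 49K40

## 1. Introduction

The subject of this paper is the solution map $S:(c,f)\mapsto w$ of the variational inequality (VI)

$$
w\in V,\qquad a(w,v-w)+\int_\Omega c\,j(v)\,dx-\int_\Omega c\,j(w)\,dx\ge\langle f,v-w\rangle\quad\forall v\in V, \tag{P}
$$

where $V=H_0^1(\Omega;\mathbb R^m)$. The form $a$ belongs to a coercive elliptic system with locally Lipschitz leading coefficients. The function $j=\sigma+\rho$ is the sum of a gauge $\sigma$ and a convex function $\rho$ with a Lipschitz, directionally differentiable gradient. A model case is the Lamé system with the Euclidean norm, which describes an elastic sheet subject to friction on a rigid support.

Our main results are Theorems 4.7 and 5.1. The first shows that, under a curvature condition on $\sigma$, the map $S$ is Hadamard directionally differentiable at $(c,f)$ whenever $c$ is bounded, positive and continuous and $f$ is locally bounded. It also identifies the derivative. The second, together with Corollary 5.3, shows that the curvature condition is necessary for $C^2$-gauges on $\mathbb R^2$ and for $\ell^s$-norms with $1<s<\infty$. For instance, differentiability fails at some bounded $f$ for the $\ell^4$-norm on $\mathbb R^2$, although this norm is strictly convex and analytic away from the origin.

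The closest earlier result is [6, Theorem 4.14] of Christof and Meyer, which extends work of De los Reyes and Meyer [8]; see also [5, 13]. It concerns $m=1$ and requires that, outside a closed set of capacity zero, $\partial\{w\ne0\}$ is a Lipschitz manifold whose degenerate parts are relatively open. Theorem 4.7 contains that result, and for locally bounded $f$ it holds for all $m$ without such hypotheses.

On the abstract level, directional differentiability is equivalent to second-order epi-differentiability of the non-smooth functional, see Do [9] and Christof and Wachsmuth [7], and compare [2]. These criteria leave the epi-differentiability to be verified. For the related problem of boundary friction in elasticity, Bourdin, Caubet and Jacob de Cordemoy [4] compute the second epi-derivative of the integrand and assume the corresponding property of the integral. We are not aware of an earlier result that settles the question for (P) with $m\ge2$.

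Three ingredients are borrowed. The primal treatment of the difference quotients and the scalar form of the surface term come from [6]. Following the quadratic part of a solution through dyadic scales by a BMO estimate is an idea from free boundary regularity, see Andersson, Lindgren and Shahgholian [3]. Finally, we use Lahti's refinement [14] of Federer's criterion for finite perimeter.

Section 2 contains the assumptions and the tools. Section 3 introduces the difference quotients and explains the plan of the proof, which is carried out in Section 4. Section 5 treats the sharpness of the curvature condition, and Section 6 compares the results with [6].

## 2. Preliminaries and Notation

We write $(v)_{x,r}$ for the mean of $v$ over the ball $B_r(x)$, $|\cdot|$ for Euclidean and Frobenius norms, and $|u\wedge\zeta|^2:=|u|^2|\zeta|^2-(u\cdot\zeta)^2$. Elements of $V$ are extended by zero, and $C$ is a generic constant.

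**Assumption 2.1 (Standing Assumptions).**

a) $\Omega\subset\mathbb R^d$, $d\ge2$, is non-empty, open and bounded, $m\ge1$, and $d/2<p<\infty$.

b) The form $a(v_1,v_2)=\langle Av_1,v_2\rangle$ is coercive on $V$, not necessarily symmetric, and
$$Av=-\sum_{k,l=1}^d\partial_l(\alpha_{kl}\partial_kv)+\beta v,$$
where $\alpha_{kl},\beta\in L^\infty(\Omega;\mathbb R^{m\times m})$ and the $\alpha_{kl}$ are locally Lipschitz.

c) $j=\sigma+\rho$. The gauge $\sigma:\mathbb R^m\to\mathbb R$ is convex and positively homogeneous, and it is positive and $C^1$ on $\mathbb R^m\setminus\{0\}$. The function $\rho\in C^1(\mathbb R^m)$ is convex, and $\nabla\rho$ is Lipschitz and everywhere directionally differentiable.

Coercivity implies the Legendre–Hadamard condition
$$
\sum_{k,l}(\alpha_{kl}(x)\zeta\cdot\zeta)\,\eta_k\eta_l\ge C^{-1}|\zeta|^2|\eta|^2 . \tag{2.1}
$$
For $u\neq0$, put $e_u(\zeta):=\sigma(\zeta)-\nabla\sigma(u)\cdot\zeta$. This function is non-negative and sublinear, and it vanishes on $\mathbb R_+u$, where $\mathbb R_+=[0,\infty)$. It is Lipschitz with constant $L:=2\operatorname{Lip}(\sigma)$.

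**Assumption 2.2 (Curvature Condition).** For all $u\ne0$ and $\zeta\in\mathbb R^m$, the limit
$$\sigma''(u;\zeta):=\lim_{t\searrow0}2t^{-2}e_u(u+t\zeta)\in[0,\infty]$$
exists and equals $\liminf_{t\searrow0,\,\zeta'\to\zeta}2t^{-2}e_u(u+t\zeta')$. Moreover, there is a $C_\sigma\ge1$ with
$$
\frac{|u\wedge\zeta|^2}{|u|^3}+e_u(u+\zeta)\le C_\sigma\,\sigma''(u;\zeta)\qquad\text{whenever }C_\sigma|\zeta|\le|u|. \tag{2.2}
$$

By homogeneity, the bound on the first term in (2.2) holds for all $\zeta$.

**Lemma 2.3.** *Assumption 2.2 holds if $\sigma\in C^2(\mathbb R^m\setminus\{0\})$ and $\nabla^2\sigma$ has rank $m-1$ everywhere, in particular if $m=1$. It also holds for the $\ell^s$-norm, $1<s\le2$.*

*Proof.* In the first case, $\sigma''(u;\zeta)=\nabla^2\sigma(u)[\zeta,\zeta]$ is comparable to $|u\wedge\zeta|^2/|u|^3$. Taylor's formula and $(u+\tau\zeta)\wedge\zeta=u\wedge\zeta$ give (2.2). This includes $s=2$.

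Let $1<s<2$ and, without loss of generality, $\sigma(u)=1$. Write $\zeta=\kappa u+\eta$ with $\nabla\sigma(u)\cdot\eta=0$. For $t|\kappa|\le1/2$ and $\tau=t/(1+t\kappa)$, we have $e_u(u+t\zeta)=(1+t\kappa)(\sigma(u+\tau\eta)-1)$ and
$$
\sigma(u+\tau\eta)^s-1=\sum_i\Big(|u_i+\tau\eta_i|^s-|u_i|^s-s\tau|u_i|^{s-1}\operatorname{sgn}(u_i)\eta_i\Big).
$$
Hence both limits in Assumption 2.2 equal $(s-1)\sum_i|u_i|^{s-2}\eta_i^2$, with the conventions $0^{s-2}=\infty$ and $\infty\cdot0=0$. This is at least $(s-1)|\eta|^2$, which controls the first term in (2.2). The second is controlled by means of $|1+x|^s-1-sx\le Cx^2$, $x\in\mathbb R$. ∎

**Lemma 2.4.** *Let Assumptions 2.1 and 2.2 hold, and let $u\neq0$ and $t>0$.*

a) *$e_u$ vanishes only on $\mathbb R_+u$. If $u\cdot\zeta\le0$, then $e_u(\zeta)\ge|\zeta|/C$. If $u\cdot\zeta\ge0$, then $e_u(\zeta)\le L|u\wedge\zeta|/|u|$.*

b) *We always have $t^{-2}e_u(u+t\zeta)\le L|\zeta|/t$. If $u\cdot\zeta\ge0$ or $|u|\ge C_\sigma t|\zeta|$, then $t^{-2}e_u(u+t\zeta)\le C\sigma''(u;\zeta)$.*

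*Proof.* Ad a): If $e_u(\zeta)=0$, then $\sigma''(u;\zeta)=0$, so $\zeta\in\mathbb Ru$. Also $e_u(-u)=\sigma(u)+\sigma(-u)>0$. The lower bound now follows by compactness, and the upper bound from $e_u\le L\operatorname{dist}(\cdot,\mathbb R_+u)$.

Ad b): Only the case $u\cdot\zeta\ge0$ needs an argument. Write $\zeta=\kappa u+\zeta^\perp$ with $\kappa\ge0$ and $\zeta^\perp\perp u$. Homogeneity gives $\sigma''(u;\zeta)=\sigma''(u;\zeta^\perp)$, and sublinearity gives $e_u(u+t\zeta)\le e_u(u+t\zeta^\perp)$. If $C_\sigma t|\zeta^\perp|\le|u|$, apply (2.2). Otherwise,
$$e_u(u+t\zeta^\perp)\le Lt|\zeta^\perp|\le LC_\sigma t^2|u\wedge\zeta|^2/|u|^3,$$
and (2.2) applies again. ∎

For $(c,f)\in L^p_+(\Omega)\times V^*$, problem (P) has a unique solution $w=S(c,f)$, see [12, Theorem 4.1]. If $c$ is bounded, subdifferential calculus shows that $w$ is characterized by the existence of a measurable $q$ with
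$$
Aw+c\,\xi=f,\qquad \xi=q+\nabla\rho(w),\qquad q\in\partial\sigma(w)\ \text{ a.e.} \tag{2.3}
$$

**Lemma 2.5.** *Let Assumption 2.1 hold, let $c\in L^\infty_+(\Omega)$, and let $f\in V^*$ be bounded in an open set $U\subset\Omega$. Then $w\in C^1(U)\cap H^2_{\rm loc}(U)$. For every compact $X\subset U$ there are $R\in(0,1]$ and $C_0>0$ such that, for $y\in X$ and $0<r\le R$, the mean $Q(y,r):=(\nabla^2w)_{y,r}$ satisfies:*

a) $|Q(y,r)-Q(y,r/2)|\le C_0$ *and* $|Q(y,r)|\le C_0(2+\log_2(R/r))$;

b) $|\sum_{k,l}\alpha_{kl}(y)Q_{kl}(y,r)|\le C_0$;

c) *the function* $x\mapsto r^{-2}\big(w(y+rx)-w(y)-r\nabla w(y)x\big)-\frac12Q(y,r)[x,x]$ *has norm at most $C_0$ in $C^{1,1/2}(\overline B_1)$.*

*Proof.* By (2.3), $|Aw|\le C(1+|w|)$ in $U$. The interior Calderón–Zygmund theory for systems satisfying (2.1), see [11], and bootstrapping show that $\nabla^2w$ is locally integrable to every finite power. Hence $w\in C^1(U)$, and $\sum\alpha_{kl}\partial_{kl}w$ is locally bounded. Since the $\alpha_{kl}$ are locally Lipschitz and $\nabla^2w\in L^d_{\rm loc}$, the function $F_y:=\sum\alpha_{kl}(y)\partial_{kl}w$ satisfies $\int_{B_r(y)}|F_y|^2dx\le Cr^d$. This proves b).

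Each $\partial_iw$ solves a constant coefficient system with right-hand side $\partial_iF_y$. Comparison with the homogeneous system shows that $\Xi(r):=\int_{B_r(y)}|\nabla^2w-Q(y,r)|^2dx$ satisfies
$$\Xi(r')\le C(r'/r)^{d+2}\,\Xi(r)+Cr^d\qquad(r'\le r).$$
Campanato's iteration lemma [11, Chapter 5] gives $\Xi(r)\le Cr^d$, locally uniformly in $y$. Thus $\nabla^2w\in BMO_{\rm loc}(U)$, which yields a). Part c) follows from the John–Nirenberg inequality and the embedding $W^{2,2d}\subset C^{1,1/2}$. ∎

Let $\operatorname{cap}(E):=\inf\{\|\phi\|^2_{H^1(\mathbb R^d)}:\phi\ge1\text{ a.e. near }E\}$. Sets of capacity zero are called polar, and "q.e." means outside a polar set. We use the following facts; see [1, 10] for (F1)–(F4).

**(F1)** A function $v\in H^1(\mathbb R^d)$ has a Lebesgue point q.e., and we always use the resulting representative. It is absolutely continuous on almost every line of a given direction and coincides with the trace on Lipschitz hypersurfaces. Polar sets are $\mathcal H^{d-1}$-null. Convergent sequences in $H^1$ have q.e. convergent subsequences.

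**(F2)** For $v\in H^1(\mathbb R^d)$, finite measures $\nu\ge0$, and $\varepsilon>0$,
$$
\operatorname{cap}\Big\{x:\sup_{r\le1}(|v|)_{x,r}>\varepsilon\Big\}\le\frac{C\|v\|_{H^1}^2}{\varepsilon^2},\qquad
\operatorname{cap}\Big\{x:\int_0^1\frac{\nu(B_r(x))}{r^{d-1}}dr>\varepsilon\Big\}\le\frac{C\nu(\mathbb R^d)}{\varepsilon}.
$$

**(F3)** Every non-polar Borel set carries a probability measure $\gamma\in H^{-1}(\mathbb R^d)$ with $\sup_y\gamma(B_r(y))=o(r^{d-2})$ as $r\to0$. Indeed, take a measure with bounded potential on a compact subset. By Egorov's theorem, restrict it to a set on which the contribution of $B_r(x)$ to the potential at $x$ tends to zero uniformly.

**(F4)** A function in $H^1(\mathbb R^d)$ that vanishes q.e. outside an open set $U$ belongs to $H_0^1(U)$.

**(F5)** For measurable $E\subset\mathbb R^d$, let $\Sigma E$ be the set of points where both $E$ and its complement have positive lower density. If $\mathcal H^{d-1}(\Sigma E)<\infty$, then $E$ has finite perimeter [14, Theorem 1.1]. For a set of finite perimeter, $\Sigma E$ agrees with the measure-theoretic boundary $\partial_*E$ up to an $\mathcal H^{d-1}$-null set, and $|D\mathbb 1_E|$ is the restriction of $\mathcal H^{d-1}$ to it [10, Chapter 5].

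## 3. Difference Quotients and Plan of the Proof

We fix the point $(c,f)$ at which $S$ is to be differentiated.

**Assumption 3.1.** We have $0<c\in C(\Omega)\cap L^\infty(\Omega)$, $f\in V^*$, and $w=S(c,f)\in C^1(\Omega)$. With
$$\mathcal M:=\{w=0,\ \nabla w\neq0\},\qquad Z:=\{w=0,\ \nabla w=0\},$$
every point of $Z$ has an open neighborhood $U\Subset\Omega$ of one of the following types.

(I) $f$ is bounded in $U$.

(II) $m=1$ and $U\cap\mathcal M=\emptyset$. Moreover, either $w\equiv0$ in $U$, or $U$ is a cylinder in which $\partial\{w\ne0\}$ is a Lipschitz graph over the base.

By Lemma 2.5, **all conditions on $w$ and $Z$ are automatic if $f\in V^*\cap L^\infty_{\rm loc}$.** Type (II) is included only to cover the unbounded right-hand sides allowed in [6].

Take $q$ and $\xi$ from (2.3), with $q=\nabla\sigma(w)$ everywhere in $\{w\neq0\}$, and set
$$
e(x,\zeta):=\sigma(\zeta)-q(x)\cdot\zeta\ge0,\qquad E_t(z):=t^{-2}e(\cdot,w+tz),\qquad J_t(z):=\int_\Omega cE_t(z)\,dx .
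$$
The limit of $J_t$ will be described by the functional
$$
J(z):=\frac12\int_{\{w\ne0\}}c\,\sigma''(w;z)\,dx+\frac12\int_{\mathcal M}c\,\frac{(\sigma(z)+\sigma(-z))|z|}{|\nabla w|}\,d\mathcal H^{d-1} \tag{3.1}
$$
and the reduced critical cone
$$
\begin{aligned}
T&:=\{z\in V: J(z)<\infty,\ z(x)\in\mathcal R(x)\text{ for q.e. }x\in Z\},\\
\mathcal R(x)&:=\Big\{\zeta\in\mathbb R^m:\lim_{r\to0}\big(e(\cdot,\zeta)\big)_{x,r}=0\Big\}.
\end{aligned} \tag{3.2}
$$
For $\zeta\ne0$, the vector $\nabla\sigma(\zeta)$ is the only maximizer of $q'\mapsto q'\cdot\zeta$ on $\partial\sigma(0)$. So $\zeta\in\mathcal R(x)$ means that $q$ has the approximate limit $\nabla\sigma(\zeta)$ at $x$. Under Assumption 2.2, Lemma 2.4 a) therefore shows that $\mathcal R(x)$ is a ray or $\{0\}$.

Now let
$$
t_n\searrow0,\qquad h_n\to h\text{ in }L^p(\Omega),\qquad g_n\to g\text{ in }V^*,\qquad c+t_nh_n\ge0, \tag{3.3}
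$$
and put $\delta_n:=(S(c+t_nh_n,f+t_ng_n)-w)/t_n$. Testing the perturbed problem with $w+t_nz$ and subtracting (2.3), we obtain
$$
a(\delta_n,z-\delta_n)+\Phi_n(z)-\Phi_n(\delta_n)\ge\langle g_n-h_n\xi,z-\delta_n\rangle\qquad\forall z\in V. \tag{3.4}
$$
Here $\Phi_n:=J_{t_n}+K_n+H_n$, with
$$
\begin{aligned}
K_n(z)&:=t_n^{-2}\int_\Omega c\,\big(\rho(w+t_nz)-\rho(w)-t_n\nabla\rho(w)\cdot z\big)dx,\\
H_n(z)&:=t_n^{-1}\int_\Omega h_n\big(j(w+t_nz)-j(w)-t_n\xi\cdot z\big)dx.
\end{aligned}
$$
The derivation of (3.4) uses only (2.3).

**Lemma 3.2.** *Under Assumptions 2.1 and 3.1, the sequences $\|\delta_n\|_V$ and $\Phi_n(\delta_n)$ are bounded. If $z_n\rightharpoonup z$ in $V$, then*
$$
K_n(z_n)\to K(z):=\frac12\int_\Omega c\,(\nabla\rho)'(w;z)\cdot z\,dx,\qquad H_n(z_n)\to\int_{\{w=0\}}h\,e(\cdot,z)\,dx .
$$

*Proof.* The embedding $V\subset L^{2p'}$ is compact, and $|\xi|\le C(1+|w|)$. Hence $h_n\xi\to h\xi$ in $V^*$. Since $c+t_nh_n\geq0$, we have $\Phi_n\ge0=\Phi_n(0)$, so the choice $z=0$ in (3.4) gives the bounds.

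The integrands of $K_n(z_n)$ and $H_n(z_n)$ are bounded by $C|z_n|^2$ and $C|h_n|(|z_n|+|z_n|^2)$, respectively. These bounds converge in $L^1$. The limits follow by dominated convergence along a.e. convergent subsequences. ∎

It remains to treat $J_t$. By Lemma 2.4 b), the integrands $E_t(z)$ are dominated in $\{w\ne0\}$ except on the set
$$\mathcal B_z:=\{w\cdot z<0\}.$$
We proceed in four steps.

1. Away from $Z$, the limit is computed on one-dimensional slices (Proposition 4.1).
2. If $J(z)<\infty$, then near $Z$ the product $w\cdot z$ vanishes only on $Z$, where $z$ is small, or on a set of small capacity (Proposition 4.4).
3. For limits of sequences with bounded energy, $\mathcal B_z$ has lower density zero q.e. on $Z\cap\{z\neq0\}$ (Proposition 4.5).
4. Steps 2 and 3 allow us to cut off $z$ on $\mathcal B_z$ near $Z$ with a small error in $V$ (Proposition 4.6).

## 4. Sensitivity Analysis under the Curvature Condition

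Assumptions 2.1, 2.2 and 3.1 hold throughout this section.

We call $G=B'\times I\Subset\Omega$, in rotated coordinates $(x',s)$, a *transversal cylinder* if $\zeta_0\cdot\partial_dw\ge\kappa>0$ in $G$ for some unit vector $\zeta_0$. Every point of $\mathcal M$ lies in such a cylinder. The set $\mathcal M\cap G$ is contained in the $C^1$-graph $\{\zeta_0\cdot w=0\}$, and the tangential gradient of $w$ vanishes $\mathcal H^{d-1}$-a.e. on $\mathcal M\cap G$. The area formula therefore gives, for Borel functions $F\ge0$,
$$
\int_{\mathcal M\cap G}\frac F{|\nabla w|}\,d\mathcal H^{d-1}=\int_{B'}\sum_{s:\,w(x',s)=0}\frac{F}{|\partial_dw|}(x',s)\,dx'. \tag{4.1}
$$
This holds for any $C^1$-map in place of $w$.

We also have $\int_{B'}\|v(x',\cdot)\|_\infty^2dx'\le C\|v\|_{L^2}\|v\|_{H^1}$. Hence a weakly convergent sequence in $H^1(G)$ has a subsequence that converges uniformly on almost every vertical line.

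**Proposition 4.1.**

a) *If $z_n\rightharpoonup z$ in $V$ and $t_n\searrow0$, then $\liminf J_{t_n}(z_n)\ge J(z)$.*

b) *Let $\mathcal D$ be the set of bounded, compactly supported $z\in V$ such that $J(z)<\infty$, $e(\cdot,z)=0$ a.e. in $\{w=0\}$, and $w\cdot z\ge0$ a.e. in a neighborhood of $Z$. Then $J_t(z)\to J(z)$ as $t\searrow0$ for all $z\in\mathcal D$.*

*Proof.* Ad a): By a partition of unity on $\Omega\setminus Z$, it suffices to prove the claim with $c$ replaced by a continuous weight $0\le\varphi\le c$ that is compactly supported in $\{w\ne0\}$ or in a transversal cylinder. The first case follows from Fatou's lemma and Assumption 2.2.

In the second case, pass to a subsequence that realizes the lower limit and converges uniformly on almost every vertical line. On such a line, $w$ has at most one zero $s_0$. We claim that
$$
\liminf_{n}\int_I\varphi E_{t_n}(z_n)\,ds\ge\frac12\int_{I\cap\{w\neq0\}}\varphi\,\sigma''(w;z)\,ds+\frac12\sum_{w(s)=0}\varphi\,\frac{(\sigma(z)+\sigma(-z))|z|}{|\partial_dw|}. \tag{4.2}
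$$
Fatou's lemma proves this if there is no zero, if $\varphi(s_0)=0$, or if the integral on the right is infinite. In the remaining case, put $\eta:=\partial_dw(s_0)$. Then $z(s_0)=\tau_0\eta$ for some $\tau_0$, since otherwise (2.2) would give $\sigma''(w;z)\ge C^{-1}|s-s_0|^{-1}$ near $s_0$. For $N\ge|\tau_0|$, the substitution $s=s_0+t_n\tau$ yields
$$
\begin{aligned}
\int_{|s-s_0|<Nt_n}\varphi E_{t_n}(z_n)\,ds&\to\varphi(s_0)\int_{-N}^Ne_{\tau\eta}\big((\tau+\tau_0)\eta\big)d\tau\\
&=\tfrac12\varphi(s_0)\,\tau_0^2\,\big(\sigma(\eta)+\sigma(-\eta)\big).
\end{aligned} \tag{4.3}
$$
This is the last term of (4.2), and Fatou's lemma on $\{|s-s_0|\ge Nt_n\}$ supplies the other one. Integration over $x'$, Fatou's lemma and (4.1) prove a).

Ad b): We use a finite partition of unity on $\operatorname{supp}z$. Suppose first that $\varphi$ is compactly supported in $\{w\neq0\}$ or in the neighborhood of $Z$ where $w\cdot z\ge0$. Lemma 2.4 b) and dominated convergence then give $\int\varphi E_t(z)\,dx\to\frac12\int_{\{w\ne0\}}\varphi\,\sigma''(w;z)\,dx$.

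In a transversal cylinder, take $N=C_\sigma\|z\|_\infty/\kappa$. Since $|w(s)|\ge\kappa|s-s_0|$, we have $E_t(z)\le C\sigma''(w;z)$ for $|s-s_0|\ge Nt$. The integral over $\{|s-s_0|<Nt\}$ converges by (4.3), or tends to zero if $\varphi(s_0)=0$. On lines without a zero, the domination holds on all of $\operatorname{supp}\varphi$ for small $t$. So (4.2) holds on almost every line with a limit and with equality.

By Lemma 2.4 b) and transversality, the line integrals are bounded by $C\int\varphi\,\sigma''(w;z)\,ds+C\|z\|_\infty^2/\kappa$, which is integrable in $x'$. Hence $\limsup J_t(z)\le J(z)$, and a) completes the proof. ∎

We turn to the degenerate zeros. For $u\in C^1$ and $v\in H^1$, define the measure
$$
\mu[u,v]:=\mathbb 1_{\{u\neq0\}}\frac{|u\wedge v|^2}{|u|^3}\,dx+\mathbb 1_{\{u=0,\,\nabla u\ne0\}}\frac{|v|^2}{|\nabla u|}\,d\mathcal H^{d-1}.
$$
If $J(z)<\infty$, then $\mu[w,z]$ is locally finite in $\Omega$ by (2.2).

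**Lemma 4.2.** *Suppose that $u_k\to P$ in $C^1(\overline B_1;\mathbb R^m)$, that $v_k$ converges in $H^1(B_1;\mathbb R^m)$ to a constant unit vector $\zeta$, and that $\mu[u_k,v_k](B_1)\to0$. Then $P=\pi\zeta$ with a scalar function $\pi$ whose gradient vanishes at each of its zeros in $B_1$.*

*Proof.* Fatou's lemma gives $P\wedge\zeta=0$, so $P=\pi\zeta$. Suppose that $\pi(x_0)=0$ and $\nabla\pi(x_0)\ne0$. Then there is a cylinder $B'\times I$ around $x_0$ that is transversal for all $u_k$ with large $k$, and in which $\zeta\cdot u_k$ has a zero $s_k$ in the middle half of every vertical line. By (4.1), we can choose a subsequence and a line on which $v_k\to\zeta$ uniformly and
$$
\int_{\{u_k\neq0\}}\frac{|u_k\wedge v_k|^2}{|u_k|^3}ds+\sum_{u_k(s)=0}\frac{|v_k|^2}{|\partial_du_k|}\to0 .
$$
Let $\Lambda$ bound $|\nabla u_k|$. The second term forces $b_k:=|u_k(s_k)|>0$ for large $k$. Since $u_k(s_k)\perp\zeta$, we also have $b_k\le\|u_k-P\|_\infty\to0$. For large $k$ and $|s-s_k|\le b_k/(4\Lambda)$, it follows that $|u_k|\le2b_k$ and $|u_k\wedge v_k|\ge b_k/2$. The first term is thus at least $1/(64\Lambda)$, a contradiction. ∎

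For $z\in V$ with $J(z)<\infty$, put $\nu:=\mu[w,z]+|\nabla z|^2dx$. At Lebesgue points $y$ of $z$, let
$$
\omega(y,r_0):=\sup_{r\le r_0}\big(|z-z(y)|\big)_{y,r}^2+\int_0^{r_0}r^{1-d}\nu(B_r(y))\,dr ,
$$
and let $\omega:=\infty$ elsewhere.

**Lemma 4.3.** *For compact $X\subset\Omega$ and $\varepsilon>0$, we have $\operatorname{cap}\{y\in X:\omega(y,r_0)>\varepsilon\}\to0$ as $r_0\to0$. In particular, $\omega(y,r_0)\to0$ for q.e. $y\in\Omega$.*

*Proof.* Write $z=z_1+z_2$ with $z_1$ smooth and $\|z_2\|_{H^1}$ arbitrarily small. Near $X$, write $\nu=\nu_1+\nu_2$, where $\nu_2$ has arbitrarily small mass and $\nu_1(B_r(y))\le Cr^{d-1}$. To obtain $\nu_1$, truncate the densities and restrict the surface part to a compact subset of $\mathcal M$. The contributions of $z_1$ and $\nu_1$ tend to zero uniformly, and those of $z_2$ and $\nu_2$ are controlled by (F2). The last claim follows because $\omega$ is monotone in $r_0$. ∎

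**Proposition 4.4.** *Let $z\in V$ and $J(z)<\infty$.*

a) *For q.e. $y\in Z$ of type (I) with $z(y)\neq0$, we have $w(x)=O(|x-y|^2)$ as $x\to y$.*

b) *For every compact $X\subset\Omega$ and $\varepsilon>0$, there are an open set $U$ with $X\cap Z\subset U\subset\Omega$ and a set $O$ with $\operatorname{cap}(O)<\varepsilon$ such that*
$$w(y)\cdot z(y)\neq0\qquad\text{for all }y\in U\setminus(Z\cup O)\text{ with }|z(y)|\ge\varepsilon .$$

*Proof.* In neighborhoods of type (II), b) is trivial. By a covering argument, we may therefore assume that $X$ is a closed ball near which $f$ is bounded, and prove the claims for $y\in X$. Take $R$ and $C_0$ from Lemma 2.5.

Given $\varepsilon_0>0$ and $r_0\le R$, call $y\in X$ *good* if $z(y)\ne0$ and $\omega(y,r_0)\le\varepsilon_0|z(y)|^2$. For such $y$, put
$$
M(r):=|Q(y,r)|,\qquad D(r):=\frac{|w(y)|}{r^2}+\frac{|\nabla w(y)|}r,\qquad N(r):=\frac{\mu[w,z](B_r(y))}{r^{d-2}|z(y)|^2},
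$$
and $v_r:=z(y+r\,\cdot)/|z(y)|$. For $r\le r_0/2$ and $b>0$, Poincaré's inequality and scaling give
$$
\begin{gathered}
\Big\|v_r-\frac{z(y)}{|z(y)|}\Big\|^2_{H^1(B_1)}\le C\varepsilon_0,\qquad\sum_{k\ge0,\ 2^kr\le r_0/2}N(2^kr)\le C\varepsilon_0,\\
\mu\Big[\frac{w(y+r\,\cdot)}{br^2},v_r\Big](B_1)=b\,N(r).
\end{gathered} \tag{4.4}
$$
The constants chosen in the next three steps do not depend on $y$ or $r_0$.

*Step 1. There is a $\theta\in(0,1)$ such that, for $\varepsilon_0\le\theta$, good $y$ and $r\le r_0/2$,*
$$M(r)\ge1/\theta\ \text{ and }\ D(r)\le\theta M(r)\quad\Longrightarrow\quad N(r)\ge\theta/M(r).$$

Otherwise, take counterexamples with $\theta\to0$. By Lemma 2.5 b), c), a subsequence of the functions $w(y+r\,\cdot)/(M(r)r^2)$ converges in $C^1$ to a non-zero homogeneous quadratic polynomial $P$. It satisfies $\sum\alpha_{kl}(y_\infty)\partial_{kl}P=0$ for some $y_\infty\in X$. By (4.4) and Lemma 4.2, $P=\pi\zeta$, where the quadratic form $\pi$ has only degenerate zeros. So $\pi$ is semidefinite and non-zero. But $\sum(\alpha_{kl}(y_\infty)\zeta\cdot\zeta)\partial_{kl}\pi=0$, which contradicts (2.1).

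*Step 2. Let $k_0:=\lceil\log_2(2/\theta)\rceil$, $\Lambda:=\max(2/\theta,4C_0k_0)$ and $r_1:=r_0^2/(16R)$. If $\varepsilon_0$ is small enough, $y$ is good and $r\le r_1$, then $D(r)\le\Lambda$ implies $M(r)\le\Lambda$.*

Suppose that $M:=M(r)>\Lambda\geq D(r)$, and let $n:=\lfloor M/(2C_0)\rfloor$. Lemma 2.5 a) gives $2^nr\le2\sqrt{Rr}\le r_0/2$ and
$$M/2\le M(2^kr)\le3M/2\qquad(0\le k\le n).$$
For $k\ge k_0$, we have $D(2^kr)\le2^{-k}M\le\theta M/2$. Thus Step 1 applies at the scales $2^kr$ with $k_0\le k\le n$. There are at least $M/(4C_0)$ of them, so (4.4) yields
$$C\varepsilon_0\ge\frac M{4C_0}\cdot\frac{2\theta}{3M}=\frac\theta{6C_0}.$$
This is false for small $\varepsilon_0$.

*Step 3. If $\varepsilon_0$ is small enough, $y\notin Z$ is good and $D(r_1)\le\Lambda$, then $w(y)\cdot z(y)\neq0$.*

Otherwise, take counterexamples with $\varepsilon_0\to0$. For each of them, choose $r\le r_1$ with $D(r)=\Lambda$, which is possible since $y\notin Z$. By Step 2 and Lemma 2.5 c), the functions $w(y+r\,\cdot)/r^2$ are bounded in $C^{1,1/2}$. By (4.4) and Lemma 4.2, a subsequence converges in $C^1$ to $\pi\zeta$, where $\zeta=\lim z(y)/|z(y)|$. Since $w(y)\cdot z(y)=0$, we have $\pi(0)=0$, and hence $\nabla\pi(0)=0$. This contradicts $|\pi(0)|+|\nabla\pi(0)|=\Lambda$.

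Now fix $\varepsilon_0$. By Lemma 4.3, q.e. $y$ with $z(y)\ne0$ is good for some $r_0$. On $Z$ we have $D\equiv0$, so Step 2 and Lemma 2.5 c) prove a).

For b), choose $r_0$ so small that $O:=\{y\in X:\omega(y,r_0)>\varepsilon_0\varepsilon^2\}$ has the required small capacity. Then apply Step 3 in the open neighborhood $\{|w|/r_1^2+|\nabla w|/r_1<\Lambda\}$ of $Z$. ∎

Let $T_0$ be the set of all $z\in V$ such that

- $J(z)<\infty$,
- $e(\cdot,z)=0$ a.e. in $\{w=0\}$,
- $\mathcal B_z$ has lower density zero at q.e. $x\in Z$ with $z(x)\ne0$.

**Proposition 4.5.** *If $z_n\rightharpoonup z$ in $V$, $t_n\searrow0$, and $J_{t_n}(z_n)$ is bounded, then $z\in T_0$.*

*Proof.* Proposition 4.1 a) gives $J(z)<\infty$. The second property follows from $\int_{\{w=0\}}c\,e(\cdot,z_n)\,dx\le t_nJ_{t_n}(z_n)\to0$. We prove the third for the two types separately.

*Type (I).* Suppose that it fails. By Proposition 4.4 a), Lemma 2.4 a) and countable subadditivity, there are a non-polar Borel set $F\subset Z$, $F\Subset\Omega$, and an $M>0$ such that, for all $x\in F$,
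$$
|w(y)|\le M|y-x|^2\ \text{ if }|y-x|\le1/M,\qquad\liminf_{r\to0}\big(e(\cdot,z)\big)_{x,r}\ge1/M .
$$
Take a measure $\gamma$ on $F$ as in (F3), and let $r_n:=\kappa\sqrt{t_n}$ with $\kappa>0$. Since $t_nE_{t_n}(z_n)=e(\cdot,w/t_n+z_n)$, we have, for $x\in F$ and large $n$,
$$
\big(e(\cdot,z)\big)_{x,r_n}\le t_n\big(E_{t_n}(z_n)\big)_{x,r_n}+L\big(|z_n-z|\big)_{x,r_n}+LM\kappa^2 .
$$
Integrate with respect to $\gamma$. By Fubini's theorem, the first term on the right contributes at most
$$C\kappa^{-2}r_n^{2-d}\sup_y\gamma(B_{r_n}(y))\,J_{t_n}(z_n)\to0 .$$
The functions $x\mapsto(|z_n-z|)_{x,r_n}$ are bounded in $H^1(\mathbb R^d)$ and tend to zero in $L^2$. Since $\gamma\in H^{-1}$, the second contribution also tends to zero. Fatou's lemma gives $1/M\le LM\kappa^2$, which is false for small $\kappa$.

*Type (II).* Here we argue as in [6, Propositions 4.6 and 4.7]. On each side of the graph, $w$ is positive, negative or identically zero. Consider a side $U^+$ on which $w>0$. Along a subsequence, on almost every vertical line, $z_n\to z$ uniformly and $\liminf\int E_{t_n}(z_n)\,ds<\infty$.

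Suppose that $z(s_0)<0$ at the point $s_0$ where such a line meets the graph. Since $w(s)=o(|s-s_0|)$, the integral of $E_{t_n}(z_n)$ over the adjacent segment of length $Nt_n$ in $U^+$ tends to $N(\sigma(1)+\sigma(-1))|z(s_0)|$. As $N$ is arbitrary, this is impossible.

Thus $\min(z,0)$ has zero trace on the graph, and $\mathbb 1_{U^+}\min(z,0)\in H^1_{\rm loc}(U)$. Both sides have positive lower density at points of the graph, so (F1) gives $z\ge0$ q.e. on it. Consequently, $\mathcal B_z\cap U^+$ has density zero at q.e. point of the graph where $z\ne0$. A side with $w<0$ is treated in the same way, and $\mathcal B_z$ does not meet $\{w=0\}$. ∎

**Proposition 4.6.** *We have $T_0=T$. Every $z\in T$ is the limit in $V$ of a sequence $z_k\in\mathcal D$ with $J(z_k)\le J(z)$.*

*Proof.* Let $z\in T_0$ and $\mathcal B:=\mathcal B_z$. We change only the modulus of $z$. For $\psi\in H_0^1(\Omega)$ with $0\le\psi\le|z|$, put $z^\psi:=\psi\hat z$, where $\hat z:=z/|z|$ on $\{z\ne0\}$ and $\hat z:=0$ elsewhere. Approximation by $\psi z/\max(|z|,\varepsilon)$ shows that $z^\psi\in V$ and
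$$
\nabla z^\psi=\mathbb 1_{\{z\ne0\}}\Big(\hat z\otimes\nabla\psi+\frac\psi{|z|}\big(\nabla z-\hat z\otimes\nabla|z|\big)\Big).
$$
Hence $\psi\mapsto z^\psi$ is continuous in $H^1$. By homogeneity, $J(z^\psi)\le J(z)$ and $e(\cdot,z^\psi)=0$ a.e. in $\{w=0\}$.

Let $\Psi$ be the set of those $\psi$ that are also bounded, compactly supported, and zero a.e. on the part of $\mathcal B$ in some neighborhood of $Z$. Then $z^\psi\in\mathcal D$ for $\psi\in\Psi$. For the approximation claim, it therefore suffices to show that $|z|$ lies in the closure of $\Psi$.

*Step 1: Localization.* It is enough to approximate $\psi_0:=\min(|z|,\varphi)$ for $0\le\varphi\in C_c^\infty(\Omega)$. Apply Proposition 4.4 b) with $X=\operatorname{supp}\varphi$. Choose $\phi\in H^1(\mathbb R^d)$ with $0\le\phi\le1$, $\phi=1$ near $O$ and $\|\phi\|_{H^1}^2<\varepsilon$. Then
$$\psi_1:=(\psi_0-\varepsilon)^+(1-\phi)\to\psi_0\quad\text{in }H^1\text{ as }\varepsilon\to0,$$
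so it is enough to approximate $\psi_1$.

Take $\chi\in C_c^\infty(U)$ with $0\le\chi\le1$ and $\chi=1$ near $X\cap Z$, and put $\psi:=\chi\psi_1$. At q.e. $x$ with $\psi(x)>0$, there are two possibilities. Either $x\in Z$ and $\mathcal B$ has lower density zero at $x$, or $w(x)\cdot z(x)\ne0$ and $\mathcal B$ has density zero or one at $x$. Thus
$$
\Sigma\mathcal B\cap\{\psi>0\}\ \text{ is polar.} \tag{4.5}
$$

*Step 2: The function $v:=\mathbb 1_{\mathcal B}\psi$ belongs to $H^1(\mathbb R^d)$.* For a.e. $\tau>0$, the set $F_\tau:=\{\psi>\tau\}$ has finite perimeter. Let $x\in\Sigma(\mathcal B\cap F_\tau)\setminus\partial_*F_\tau$. Then $F_\tau$ has density one at $x$. Hence $x\in\Sigma\mathcal B$, and $\psi(x)\ge\tau$ if $x$ is a Lebesgue point of $\psi$. By (4.5), such points form an $\mathcal H^{d-1}$-null set.

Now (F5) shows that $\mathcal B\cap F_\tau=\{v>\tau\}$ has finite perimeter and that $|D\mathbb 1_{\{v>\tau\}}|\le|D\mathbb 1_{F_\tau}|$ as measures. The coarea formula gives $v\in BV$ and $|Dv|\le|\nabla\psi|\,dx$. Therefore $v\in H^1$.

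*Step 3: Approximation.* At q.e. $x\in Z$, either $\psi(x)=0$ or $\mathcal B$ has lower density zero. In both cases $v(x)=0$. By (F4), there are $\varphi_l\in C_c^\infty(\Omega\setminus Z)$ with $\varphi_l\to v$ in $H^1$. The functions
$$\psi_1-v+\min(v,\varphi_l^+)$$
lie between $0$ and $\psi_1$ and converge to $\psi_1$. On $\mathcal B$ they equal $(1-\chi)\psi_1+\min(v,\varphi_l^+)$, which vanishes near $Z$. So they belong to $\Psi$.

*Step 4: $T_0\subset T$.* Choose $\psi_k\in\Psi$ converging to $|z|$ q.e. At q.e. $x\in Z$ with $z(x)\neq0$, some $\psi_k$ has a positive Lebesgue value. This forces $\mathcal B$ to have density zero at $x$. By Lemma 2.4 a),
$$
e(\cdot,z)\le L\,\mathbb 1_{\mathcal B}|z|+L\,\mathbb 1_{\{w\neq0\}}\frac{|w\wedge z|}{|w|}\qquad\text{a.e.}
$$
The mean of the first term over $B_r(x)$ tends to zero. The second term vanishes if $m=1$. If $m\ge2$, then $x$ is of type (I), and the square of the mean of the second term is at most
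$$Cr^{-d}\sup_{B_r(x)}|w|\;\mu[w,z](B_r(x)).$$
By Proposition 4.4 a) and Lemma 4.3, this tends to zero for q.e. such $x$. Since q.e. $x$ is a Lebesgue point of $z$, we obtain $z(x)\in\mathcal R(x)$.

*Step 5: $T\subset T_0$.* Let $z\in T$. Almost every point of $\{w=0\}$ lies in $Z$ and is a Lebesgue point of $q$, so $e(\cdot,z)=0$ a.e. in $\{w=0\}$. Moreover, $(\mathbb 1_{\mathcal B_z}|z|)_{x,r}\le C(e(\cdot,z))_{x,r}\to0$ for q.e. $x\in Z$. This gives the density condition. ∎

We can now pass to the limit in (3.4).

**Theorem 4.7.** *Let Assumptions 2.1 and 2.2 hold. Let $0<c\in C(\Omega)\cap L^\infty(\Omega)$ and $f\in V^*\cap L^\infty_{\rm loc}(\Omega;\mathbb R^m)$, or, more generally, let $(c,f)$ satisfy Assumption 3.1. Then $S:L^p_+(\Omega)\times V^*\to V$ is Hadamard directionally differentiable at $(c,f)$. More precisely, for all $(h,g)\in L^p(\Omega)\times V^*$ and all sequences as in (3.3),*
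$$\frac{S(c+t_nh_n,f+t_ng_n)-S(c,f)}{t_n}\to\delta\qquad\text{strongly in }V,$$
*where $\delta$ is the unique solution of*
$$
\delta\in T,\qquad a(\delta,z-\delta)+(J+K)(z)-(J+K)(\delta)\ge\langle g-h\xi,z-\delta\rangle\quad\forall z\in T. \tag{4.6}
$$
*Here $\xi$, $J$, $T$ and $K$ are given by (2.3), (3.1), (3.2) and Lemma 3.2.*

*Proof.* Sequences as in (3.3) exist for every $h$; take $h_n=\max(h,-c/t_n)$. By Lemma 3.2, every subsequence of $(\delta_n)$ has a further subsequence with $\delta_n\rightharpoonup\delta$ along which $J_{t_n}(\delta_n)$ is bounded. Propositions 4.5 and 4.6 give $\delta\in T$, and then $H_n(\delta_n)\to0$.

For $z\in\mathcal D$, inequality (3.4), Lemma 3.2 and Proposition 4.1 yield
$$
\limsup_{n\to\infty}a(\delta_n,\delta_n)+(J+K)(\delta)\le a(\delta,z)+(J+K)(z)-\langle g-h\xi,z-\delta\rangle. \tag{4.7}
$$
The functional $K$ is continuous on $V$. By Proposition 4.6, (4.7) therefore holds for all $z\in T$. Since $v\mapsto a(v,v)$ is weakly lower semicontinuous, $\delta$ solves (4.6).

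The choice $z=\delta$ in (4.7) gives $a(\delta_n-\delta,\delta_n-\delta)\to0$, so the convergence is strong. Adding the inequalities for two solutions of (4.6) and using coercivity shows that they coincide. Hence the whole sequence converges. ∎

## 5. Sharpness of the Curvature Condition

We now show that a single flat direction of a planar gauge destroys the conclusion of Theorem 4.7, whatever the operator $A$ is.

**Theorem 5.1.** *Let Assumption 2.1 hold with $m=2$, $\rho=0$ and $\sigma\in C^2(\mathbb R^2\setminus\{0\})$. Then $S(1,\cdot)$ is directionally differentiable at every $f\in L^\infty(\Omega;\mathbb R^2)$ if and only if $\nabla^2\sigma$ vanishes nowhere. If $\nabla^2\sigma$ has a zero, then there are $f\in L^\infty$ and $g\in C_c^\infty$ such that $(S(1,f+tg)-S(1,f))/t$ has no weak limit in $V$ as $t\searrow0$.*

Sufficiency follows from Lemma 2.3 and Theorem 4.7. So suppose that $\nabla^2\sigma$ has a zero. It does not vanish identically, since $\sigma$ is not linear. Let $u_0$ be an endpoint of a maximal arc of the unit circle on which $\nabla^2\sigma\ne0$, and let $\eta\perp u_0$ be the unit vector pointing into this arc. Put
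$$u_b:=u_0+b\eta,\qquad k(b):=e_{u_0}(u_b).$$
Then $k$ is convex, $k(0)=k'(0)=k''(0)=0$, and $0<k''(b)\le1$ for small $b>0$. For large $n$, define $b_n\searrow0$ by $k'(b_n)=2^{-n}$, and let $l_n:=b_n-b_{n+1}$. We have $b_n\ge2^{-n}$ and, by convexity,
$$
e_{u_0}(u_b)\ge2^{-n-1}(b-b_{n+1}),\qquad e_{u_{b_{n-1}}}(u_b)\ge2^{-n}(b_n-b)\qquad\forall b\in\mathbb R. \tag{5.1}
$$

**Lemma 5.2.** *There are numbers $\varrho_n>0$ with $\liminf\varrho_n=0$, numbers $t_n\to0$, intervals $Y_n$ with $|Y_n|\to0$, functions $W_n\in W^{2,\infty}(\mathbb R;\mathbb R^2)$ compactly supported in $Y_n$ with $|W_n''|\le C$, and selections $q_n\in\partial\sigma(W_n)$ on $Y_n$ with the following properties, where $e_n(s,\zeta):=\sigma(\zeta)-q_n(s)\cdot\zeta$.*

a) $\displaystyle\lim_{t\searrow0}\int_{Y_n}t^{-2}e_n(s,W_n+tu_{b_{n-1}})\,ds\le\varrho_n/2.$

b) *If $v=v_1u_{\tilde b}$ with measurable $v_1\ge1/2$ and $\tilde b\in H^1(Y_n)$, then*
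$$\int_{Y_n}|\tilde b'|^2+t_n^{-2}e_n(s,W_n+t_nv)\,ds\ge\frac1{128}.$$

*Proof.* Abbreviate $\bar b:=b_{n-1}$ and $l:=l_n$, and set
$$
P:=\sqrt{2^n\bar b}\ge1,\qquad r:=l^2/P,\qquad t_n:=8\cdot2^{-n}l^3,\qquad Y_n:=\{|s|<(2P+2)r\}.
$$
Then $|Y_n|\le8l^2$ and $r^2/t_n=l/(8\bar b)$. Define an even function $b$ by
$$
b(\tau):=\begin{cases}0,&|\tau|\le P,\\ \bar b\,\sin^2\!\big((|\tau|-P)/\sqrt{\bar b}\big),&0\le|\tau|-P\le\frac\pi2\sqrt{\bar b},\\ \bar b,&\text{otherwise.}\end{cases}
$$
It is $C^1$ with $|b''|\le2$, and for large $n$ it equals $\bar b$ on $\{|\tau|\ge P+1\}$. Let $\chi_n\geq0$ be a cut-off function with uniformly bounded $C^2$-norm that equals $1$ for $|\tau|\le P+1$ and $0$ for $|\tau|\ge P+2$. Put
$$W_n(s):=r^2\chi_n(s/r)\,u_{b(s/r)},\qquad q_n(s):=\nabla\sigma(u_{b(s/r)}).$$

Ad a): The integrand vanishes where $b=\bar b$. Elsewhere $\chi_n=1$, so the limit equals $\frac1{2r}\int k''(b)(\bar b-b)^2d\tau$. The plateau $\{b=0\}$ does not contribute, because $k''(0)=0$. On the two transitions, $|b'|=2\sqrt{b(\bar b-b)/\bar b}$. Hence a) holds with
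$$
\varrho_n:=\frac{\bar b^2}{r}\int_0^{\bar b}\frac{k''(b)}{\sqrt b}\,db\le2^{n/2}\Big(\frac{b_{n-1}}{l_n}\Big)^2\sum_{i\ge n}2^{-i}\Big(\frac{b_{n-1}}{b_i}\Big)^{1/2}.
$$

To see that $\liminf\varrho_n=0$, suppose first that $b_{n+1}\le b_n/3$ infinitely often. Since $b_n\ge2^{-n}$, this inequality also fails infinitely often. So infinitely many $n$ satisfy both $b_n>b_{n-1}/3$ and $b_{n+1}\le b_n/3$. For these, $l_n\ge\frac29b_{n-1}$, and $b_i\ge2^{-i}$ gives $\varrho_n\le Cb_{n-1}^{1/2}\to0$.

Otherwise, $b_{n+1}>b_n/3$ for all large $n$, and then $\varrho_n\le C2^{-n/2}(b_n/l_n)^2$. Since $b_n\to0$, the series $\sum l_n/b_n$ diverges. Hence $l_n/b_n\ge n^{-2}$ infinitely often, and for these $n$ we have $\varrho_n\le Cn^42^{-n/2}$.

Ad b): If $\tilde b$ oscillates by at least $l/4$ on the right half of $Y_n$, then $\int|\tilde b'|^2ds\ge1/64$. Otherwise, either $\tilde b\le b_n-l/4$ or $\tilde b\ge b_n-l/2$ throughout this half.

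In the first case, consider $((P+2)r,(2P+2)r)$. This interval has length $l^2$, and $W_n=0$ on it. By (5.1), the second integrand is at least $2^{-n}l/(8t_n)=1/(64l^2)$ there.

In the second case, consider $(0,Pr)$, which also has length $l^2$. There $W_n+t_nv=(r^2+t_nv_1)u_{\hat b}$ with
$$\hat b\ge(b_n-l/2)(1-2r^2/t_n)\ge b_{n+1}+l/4 .$$
By (5.1), the second integrand is at least $1/(128l^2)$. ∎

*Proof of Theorem 5.1 (necessity).* After a translation, $G:=(-\kappa,\kappa)^d\Subset\Omega$ for some $\kappa>0$. Put $I_i:=(2\cdot4^{-i}\kappa,\,3\cdot4^{-i}\kappa)$ for $i\ge1$, and fix $\varepsilon\in(0,1)$. All constants below are independent of $\varepsilon$.

Starting with $\tau_0=1$, we choose $n_i$ and $\tau_i$ inductively. First take $n_i$, larger than its predecessors, with
$$\varrho_{n_i}\le2^{-i}\varepsilon,\qquad b_{n_i-1}\le4^{-i},\qquad|Y_{n_i}|\le\min(|I_i|,2^{-i}\varepsilon\tau_{i-1}),$$
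and translate the block $(Y_{n_i},W_{n_i},q_{n_i})$ into $I_i$. Then take $\tau_i\le\tau_{i-1}/2$ so small that, at $t=\tau_i$, the integrals in Lemma 5.2 a) over the first $i$ blocks sum to at most $\varepsilon$.

Let $\bar z:=u_{b_{n_i-1}}$ on $I_i$. Extend it affinely between these intervals, by $u_0$ to the left of $0$, and constantly to the right of $I_1$. Its Lipschitz constant is at most $C$. Let $\bar w:=\sum_iW_{n_i}$, and let $\bar q:=q_{n_i}$ on the blocks and $\bar q:=\nabla\sigma(\bar z)$ elsewhere. With $\chi\in C_c^\infty(\Omega)$, $0\le\chi\le1$, $\chi=1$ on $G$, define
$$
w:=\chi\,\bar w(x_1),\quad z:=\chi\,\bar z(x_1),\quad q:=\bar q(x_1),\quad f:=Aw+q,\quad g:=Az .
$$
Then $w\in W^{2,\infty}$ has compact support, $f\in L^\infty$, and $q\in\partial\sigma(w)$. Thus $w=S(1,f)$ by (2.3).

Outside the blocks, $E_t(z)=0$. On the blocks with index greater than $i$, we use $E_{\tau_i}(z)\le C/\tau_i$ and the bound on their lengths. This gives
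$$J_{\tau_i}(z)\le C\varepsilon\qquad\forall i. \tag{5.2}$$
On the other hand, there is a $c_0>0$ with
$$\|v-z\|_V^2+J_{t_{n_i}}(v)\ge c_0\qquad\forall v\in V,\ \forall i. \tag{5.3}$$
Indeed, consider almost any segment of $G$ in the $x_1$-direction. Either the $H^1$-norm of $v-z$ on it exceeds a fixed positive constant, or $|v-z|\le1/2$ on it. In the latter case, $v=v_1u_{\tilde b}$ with $v_1\ge1/2$, and $|\tilde b'|\le C|\partial_1(v-z)|$ on the $i$-th block, where $z$ is constant. So Lemma 5.2 b) applies, and integration over the segments proves (5.3).

By (3.4), the difference quotients $\delta_t$ in the direction $g$ satisfy
$$a(\delta_t-z,v-\delta_t)+J_t(v)-J_t(\delta_t)\ge0\qquad\forall v\in V.$$
Suppose that $\delta_t\rightharpoonup\delta$ as $t\searrow0$. The choice $v=z$ and (5.2) give $\|\delta-z\|_V\le C\sqrt\varepsilon$. The choice $v=0$ gives
$$
a(\delta_t-z,\delta_t-z)+J_t(\delta_t)\le a(z-\delta_t,z)\to a(z-\delta,z)\le C\sqrt\varepsilon .
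$$
For small $\varepsilon$, this contradicts (5.3).

Finally, $\delta_t$ is Lipschitz in $g\in V^*$, uniformly in $t$. The directions without a weak limit therefore form an open subset of $V^*$. This set is non-empty, so it contains an element of $C_c^\infty$. ∎

**Corollary 5.3.** *Let Assumption 2.1 a), b) hold with $m\ge2$, and let $j$ be the $\ell^s$-norm, $1<s<\infty$. Then $S(1,\cdot)$ is directionally differentiable at every $f\in L^\infty(\Omega;\mathbb R^m)$ if and only if $s\le2$.*

*Proof.* For $s\le2$, use Lemma 2.3 and Theorem 4.7. For $s>2$, the $\ell^s$-norm on $\mathbb R^2$ is $C^2$ away from the origin, and its Hessian vanishes at $(1,0)$. Construct $w$, $z$ and $q$ as above and append $m-2$ zero components. Estimate (5.2) is unchanged. Estimate (5.3) remains true because deleting the last $m-2$ components of $v$ does not increase its left-hand side. The rest of the proof applies as it stands. ∎

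## 6. Conclusions and Comparison with Earlier Results

We first check that Theorem 4.7 contains [6, Theorem 4.14]. In that theorem $m=1$ and $j(u)=j_1(u^+)+j_2((-u)^+)$, with convex $j_1,j_2\in C^2([0,\infty))$ that vanish at zero and have positive slopes there. By [6, Theorem 2.4 b)], solutions satisfy $\|w\|_\infty\le C\|f\|_{L^p}$ with $C$ independent of $c$ and $j$. We may therefore continue $j$ quadratically outside a large interval without changing $S$ near $(c,f)$ in $L^p_+\times L^p$. Then Assumptions 2.1 and 2.2 hold with
$$\sigma(u)=j_1'(0)u^++j_2'(0)(-u)^+,\qquad\rho=j-\sigma.$$
By (F4), removing the closed polar set of [6, Assumption 4.3] from $\Omega$ does not change $V$. After this removal, the structural hypotheses of [6] imply that every point of $Z$ is of type (II). So Theorem 4.7 applies, and $J+K$ is the functional in [6, (4.28)].

It is observed in [6, Section 5] that the term $\int_\Omega h\,j'(w;z)\,dx$ in the VI for the derivative can be non-convex. On $T$, however, it equals the linear expression $\int_\Omega h\,\xi\cdot z\,dx$. As (4.6) shows, a perturbation $h$ of the weight acts to first order like the perturbation $-h\xi$ of the right-hand side.

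For the Euclidean norm $j=|\cdot|$, the functional in (4.6) is
$$
J(z)=\frac12\int_{\{w\ne0\}}c\,\frac{|w\wedge z|^2}{|w|^3}\,dx+\int_{\mathcal M}c\,\frac{|z|^2}{|\nabla w|}\,d\mathcal H^{d-1}.
$$
Here $\mathcal R(x)=\mathbb R_+\bar q(x)$ if $q$ has an approximate limit $\bar q(x)$ of length one at $x$, and $\mathcal R(x)=\{0\}$ otherwise. The first integral has no scalar counterpart. The rays $\mathcal R(x)$ replace both the sign conditions on the active set and the trace conditions of [6], and they are defined without any regularity of the free boundary.

Some questions are not settled here. For $m\ge3$, necessity of the curvature condition has been proved only among the $\ell^s$-norms. Gauges with corners away from the origin, such as the $\ell^1$- and $\ell^\infty$-norms, are not covered. Neither are right-hand sides that are unbounded near $Z$ when $m\ge2$.

## References

[1] Adams, D.R., and Hedberg, L.I.: *Function Spaces and Potential Theory*, Springer, Berlin (1999)

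[2] Adly, S., and Bourdin, L.: *Sensitivity analysis of variational inequalities via twice epi-differentiability and proto-differentiability of the proximity operator*, SIAM J. Optim., 28 (2018); arXiv:1707.08512

[3] Andersson, J., Lindgren, E., and Shahgholian, H.: *Optimal regularity for the no-sign obstacle problem*, Comm. Pure Appl. Math., 66 (2013); arXiv:1105.0717

[4] Bourdin, L., Caubet, F., and Jacob de Cordemoy, A.: *Sensitivity analysis and optimal control for a friction problem in the linear elastic model*, arXiv:2410.22356 (2024)

[5] Christof, C.: *Sensitivity Analysis of Elliptic Variational Inequalities of the First and the Second Kind*, Dissertation, TU Dortmund (2018)

[6] Christof, C., and Meyer, C.: *Sensitivity analysis for a class of $H_0^1$-elliptic variational inequalities of the second kind*, Preprint SPP1962-012 (2017)

[7] Christof, C., and Wachsmuth, G.: *Differential sensitivity analysis of variational inequalities with locally Lipschitz continuous solution operators*, Appl. Math. Optim., 81 (2020); arXiv:1711.02720

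[8] De los Reyes, J.C., and Meyer, C.: *Strong stationarity conditions for a class of optimization problems governed by variational inequalities of the second kind*, J. Optim. Theory Appl., 168, 375–409 (2016)

[9] Do, C.N.: *Generalized second-order derivatives of convex functions in reflexive Banach spaces*, Trans. Amer. Math. Soc., 334, 281–301 (1992)

[10] Evans, L.C., and Gariepy, R.F.: *Measure Theory and Fine Properties of Functions*, Revised Edition, CRC Press, Boca Raton (2015)

[11] Giaquinta, M., and Martinazzi, L.: *An Introduction to the Regularity Theory for Elliptic Systems, Harmonic Maps and Minimal Graphs*, Second Edition, Edizioni della Normale, Pisa (2012)

[12] Glowinski, R.: *Lectures on Numerical Methods for Non-Linear Variational Problems*, Tata Institute, Bombay (1980)

[13] Hintermüller, M., and Surowiec, T.M.: *On the directional differentiability of the solution mapping for a class of variational inequalities of the second kind*, Set-Valued Var. Anal., 26 (2018)

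[14] Lahti, P.: *A new Federer-type characterization of sets of finite perimeter*, Arch. Ration. Mech. Anal., 236 (2020); arXiv:1906.03125
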